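# CERTIFY ONE CONTEXT AT A TIME: THE EXACT COST OF A DECISION AT EVERY CONFIDENCE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The characteristic time gives the cost of certifying a decision as the error probability $\delta$ tends to zero with the problem fixed. For a policy over many contexts, it omits the cost of learning the policy and of guarding against exponentially many competitors. We determine the full cost, with leading constant one, of certifying average regret at most $\epsilon$ over $n$ contexts, each carrying its own copy of a Gaussian linear decision problem. As $n\to\infty$, uniformly over all instances and all $\delta\in(0,1)$, the instance-optimal expected sample size is $(1-\delta)\,nT(G,L/n)+o(n+L)$. Here $L=\log(1/\delta)$, $G$ is the empirical law of the context parameters, and $T$ is defined by a game on a single context. One procedure attains this cost at every instance, and knowing $G$ does not help. The formula equals the Bayes sequential sampling cost when $L\ll n$ and recovers the characteristic time when $L\gg n$. For sign decisions with weak signals and high confidence, we evaluate the price of the union over decision directions. It is a conditional entropy, which ranges from zero to the full union bound on instances with identical geometry.

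## 1 INTRODUCTION

Many experiments end with a separate decision for each of a large number of units. A retailer sets a price in every store, and a simulation study selects a configuration for every scenario. The experimenter chooses what to measure and stops once the policy is certified to be nearly optimal on average. Mistakes in some units are acceptable, so this can be much cheaper than resolving every unit.

Anonymous (2026) quantifies this saving in a linear model. When the queries span the decision differences, a characteristic time $H_\epsilon$ on the observable quotient gives the sample complexity $H_\epsilon\log(1/\delta)$ as $\delta\downarrow0$. On a family with $n$ contexts, deciding is $n$ times cheaper than identifying coordinates. At finite confidence, however, that paper's stopping-time ratio is of order $n$ under one confidence boundary and $\log n$ under another. Its proof that a union over directions is necessary applies to radii fixed in advance under a balanced design.

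We ask what the decision costs when no boundary, allocation, or confidence regime is prescribed. We also ask how much of the direction union an optimal procedure pays.

Exact constants are known as $\delta\downarrow0$ with the instance fixed (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019; Song & Fellouris, 2019). They can be misleading at moderate confidence (Simchowitz et al., 2017). Results in that regime generally hold up to constant or logarithmic factors. They include Gaussian-width bounds for linear bandits (Katz-Samuels et al., 2020; Maiti et al., 2026), bounds for aggregate regret and contextual policies (Tao et al., 2019; Li et al., 2022), and the gap-entropy characterization of best-arm identification (Chen et al., 2017; Aronow et al., 2026). Gong & Sellke (2023) give sharp asymptotics for finding one good arm in an infinite population. Ding et al. (2026) certify a policy by adding context-wise regret bounds. To our knowledge, the leading constant for certifying a policy was unknown throughout the range $\log(1/\delta)=O(n)$.

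We show that an optimal procedure can treat the contexts separately and add up their evidence. The main step is a converse that extracts a valid one-context rule from an arbitrary adaptive procedure. We borrow several ideas. The role of the empirical law comes from compound decision theory (Robbins, 1951). Our scores are obtained from the duality between e-variables and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025). The product supermartingale in the converse follows direct product arguments for query complexity (Drucker, 2012; Ben-David & Blais, 2025); in that noiseless model, Suruga (2026) finds the exact amortized cost of solving all copies. Separating exploration from verification follows Karnin (2016), and the factor $1-\delta$ arises as in variable-length coding (Polyanskiy et al., 2011).

**Contributions.** *(i) Exact complexity at every confidence level.* We give matching upper and lower bounds, uniformly in the instance and in $\delta$, for any local linear model satisfying the span condition (Theorem 3.4).

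*(ii) The two ends of the confidence scale.* When $\delta=e^{-o(n)}$, a guarantee valid at every parameter costs only $o(n)$ more samples than a Bayesian who knows the empirical law needs to reach expected regret $\epsilon$. When $\log(1/\delta)\gg n$, the characteristic time is exact (Theorem 3.5).

*(iii) The price of the direction union.* On a signed version of the family of Anonymous (2026), the union adds $nU$ to $\log(1/\delta)$, up to an explicit overshoot term. Here $U$ is the conditional entropy of the input of a binary symmetric channel given its output (Theorem 4.1). Round robin, which is optimal as $\delta\downarrow0$, pays an additional term of order $\sqrt{n\log(1/\delta)}$ under every stopping rule (Proposition 4.2).

## 2 Setting

**Contexts and decisions.** The *local model* consists of a compact set $\Theta\subset\mathbb R^d$, a finite set of decisions $\mathcal V\subset\mathbb R^d$, and queries $a_1,\dots,a_K\in\mathbb R^d$. The regret of a decision is
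$$R(\theta,v)=\max_{u\in\mathcal V}\langle\theta,v-u\rangle\in[0,D].$$
An instance is a vector $\boldsymbol\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$, with empirical law $G_{\boldsymbol\theta}$. It is arbitrary and is not assumed to be random. The local model and the tolerance $\epsilon>0$ stay fixed as $n$ grows. We assume
$$\zeta=\min_{v}\max_{\theta}R(\theta,v)-\epsilon>0,$$
since otherwise one decision is always acceptable.

**Queries and the span condition.** Applying query $j$ to context $i$ returns $\langle a_j,\theta_i\rangle$ plus independent $N(0,1)$ noise. Other noise levels are absorbed into the queries. As in Anonymous (2026), we assume $\mathcal V-\mathcal V\subseteq\operatorname{span}\{a_j\}$. Observations and regrets then depend only on the projection of $\theta_i$ onto this span. We pass to that quotient and take the queries to span $\mathbb R^d$. Any model of Anonymous (2026) satisfying the span condition can serve as the local model. Different contexts have separate parameters.

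**Procedures and the benchmark.** A procedure samples adaptively, possibly with randomization, stops at time $\tau$, and returns $(V_1,\dots,V_n)\in\mathcal V^n$. It is *correct* at level $\delta$ if
$$\Pr\nolimits_{\boldsymbol\theta}\Big(\tau<\infty,\ \frac1n\sum_iR(\theta_i,V_i)\le\epsilon\Big)\ge1-\delta\qquad\forall\boldsymbol\theta\in\Theta^n .$$
Write $L=\log(1/\delta)$. Let $\bar P_{\boldsymbol\theta}$ and $\bar{\mathbb E}_{\boldsymbol\theta}$ refer to a run on a uniformly random permutation of $\boldsymbol\theta$. The instance-optimal cost is
$$\tau^\star(\boldsymbol\theta,\delta)=\inf_{\text{correct procedures}}\bar{\mathbb E}_{\boldsymbol\theta}[\tau].$$
This is the order-oblivious benchmark of Chen et al. (2017). The competing procedure may be designed for $G_{\boldsymbol\theta}$, but it is not told which context has which parameter.

## 3 Exact Theory at Every Confidence Level

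### 3.1 Local certificates

A *protocol* is a randomized sequential rule for one context. It makes $\ell$ queries and returns $V\in\mathcal V$, where $\ell$ is at most a finite constant called its *length*. We write $\mathbb E_G$ for expectation when the context's parameter has law $G$.

**Definition 3.1 (Certificate).** *A certificate consists of a protocol, a bounded score $s$ computed from its run, and a number $\lambda\ge0$ such that*
$$\mathbb E_\theta\exp\big(s+\lambda(R(\theta,V)-\epsilon)\big)\le1\qquad\forall\theta\in\Theta. \tag{1}$$
*For a law $G$ on $\Theta$ and $r\ge0$, define*
$$T(G,r)=\inf\{\mathbb E_G\ell:\ \text{certificates with }\mathbb E_Gs>r\}. \tag{2}$$

**Proposition 3.2 (Certificates compose).** *Run a certificate independently on every context. Return its decisions if $\sum_is_i\ge\log(2/\delta)$. Otherwise run any procedure correct at level $\delta/2$ on fresh samples. The resulting procedure is correct at level $\delta$ for every $n$.*

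Indeed, the product of the $n$ exponentials in (1) has mean at most one. It is at least $2/\delta$ whenever a wrong policy is accepted, so Markov's inequality applies.

The score can be eliminated from (2). For a history $z=(j_1,y_1,\dots,j_\ell,y_\ell)$, let $W_\theta(z)=\prod_k\varphi(y_k-\langle a_{j_k},\theta\rangle)$, where $\varphi$ is the standard normal density. Put $W_G=\int W_\theta\,dG$, and for a law $\mu$ on $\Theta$ define
$$g_{\lambda,\mu}(z,v)=\frac{\int W_\theta(z)e^{\lambda R(\theta,v)}\mu(d\theta)}{W_G(z)}. \tag{3}$$

**Proposition 3.3 (The one-context game).** *For a protocol with history $Z$, the supremum of $\mathbb E_Gs$ over its certificates is*
$$J_G=\sup_{\lambda\ge0}\ \inf_{\mu}\ \mathbb E_G\big[\lambda\epsilon-\log g_{\lambda,\mu}(Z,V)\big].$$
*Hence $T(G,r)=\inf\{\mathbb E_G\ell:\ \text{protocols with }J_G>r\}$.*

In the classical information game, the learner picks an allocation and the adversary picks a parameter. Here the learner picks a sequential rule and a price $\lambda$ for regret, and the adversary picks a distribution of parameters.

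### 3.2 The exact sample complexity

**Theorem 3.4 (Matching bounds at every confidence level).** *There is a sequence $e_n\to0$, depending only on the local model and $\epsilon$, such that for all $\boldsymbol\theta\in\Theta^n$ and all $\delta\in(0,1)$,*
$$\Big|\tau^\star(\boldsymbol\theta,\delta)-(1-\delta)\,n\,T\big(G_{\boldsymbol\theta},L/n\big)\Big|\le e_n\,(n+L). \tag{4}$$
*Moreover, for each $n$ and $\delta$, a single correct procedure satisfies*
$$\mathbb E_{\boldsymbol\theta}[\tau]\le(1-\delta)\,n\,T(G_{\boldsymbol\theta},L/n)+e_n\,(n+L)\qquad\forall\boldsymbol\theta\in\Theta^n.$$

The procedure estimates $G_{\boldsymbol\theta}$ with $O(n^{2/3})$ samples, selects a certificate, and applies Proposition 3.2. The lower bound allows arbitrary interleaving of contexts and arbitrary stopping statistics. To leading order, therefore, data from other contexts are useful in sampling a given context only for learning $G_{\boldsymbol\theta}$.

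A correct procedure supplies only a tail bound at one threshold, whereas (1) is an exponential-moment bound at every parameter. The converse connects them in four steps. A change of measure and a minimax argument produce a price $\lambda$ along each typical run. A product supermartingale replaces the run by a one-context protocol. Duality supplies its score. Finally, occasional extra measurements of regret remove the remaining slack. This last step uses the span condition.

### 3.3 The two ends of the confidence scale

Define the Bayes sampling cost
$$B(G)=\inf\{\mathbb E_G\ell:\ \text{protocols with }\mathbb E_GR(\theta,V)\le\epsilon\}.$$
For $w\in\mathbb R_+^K$, put $|w|=\sum_jw_j$ and $I_w(\theta,\theta')=\frac12\sum_jw_j\langle a_j,\theta-\theta'\rangle^2$. The characteristic time of Anonymous (2026), with parameter set $\Theta^n$, is given by
$$H_\epsilon(\boldsymbol\theta)^{-1}=\max_{\boldsymbol v,\,q}\ \inf\Big\{\sum_iI_{q_i}(\theta_i,\theta_i'):\ \boldsymbol\theta'\in\Theta^n,\ \sum_iR(\theta'_i,v_i)>n\epsilon\Big\},$$
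where $q$ is a probability vector on the $nK$ queries. Its one-context counterpart is
$$H(G)=\inf\frac{\mathbb E|w|}{\mathbb E\gamma(\theta,w,v)},\qquad\gamma(\theta,w,v)=\min_{\theta'\in\Theta}\big[I_w(\theta,\theta')+\epsilon-R(\theta',v)\big]. \tag{5}$$
The infimum is over laws of $(\theta,w,v)$ with $\theta\sim G$ and $\mathbb E\gamma>0$.

**Theorem 3.5 (Endpoints).** *The function $T$ is finite and jointly continuous, with the weak topology on $G$. Furthermore:*

*(a) $T(G,0)=B(G)$.*

*(b) $T(G,r)/r\to H(G)\in(0,\infty)$ as $r\to\infty$, uniformly in $G$.*

*(c) $\sup_{\boldsymbol\theta\in\Theta^n}|H_\epsilon(\boldsymbol\theta)-H(G_{\boldsymbol\theta})|\to0$ as $n\to\infty$.*

Together, the two theorems give
$$\tau^\star=(1-\delta)\,nB(G_{\boldsymbol\theta})+o(n)\quad\text{if }L=o(n),\qquad\quad\tau^\star\sim H_\epsilon(\boldsymbol\theta)L\quad\text{if }L/n\to\infty.$$
Suppose $\delta\le1/2$ and $G_{\boldsymbol\theta}\to G$ with $\min_v\mathbb E_GR(\theta,v)>\epsilon$, so that the policy has to depend on the context. Then $B(G)>0$, and (4) determines $\tau^\star$ up to a factor $1+o(1)$ at every such $\delta$. If instead $B(G)=0$ and $L=o(n)$, it says only that $\tau^\star=o(n)$.

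## 4 The Price of the Direction Union

### 4.1 The union costs a conditional entropy

Take $\Theta=[-S,S]$, one query $a_1=1$, and $\mathcal V=\{0,1\}$. A decision amounts to a guess $V\in\{+,-\}$ of the sign of $\theta$, with regret $|\theta|$ if the guess is wrong. Let $0<\Delta\le S$ and $\epsilon=\omega\Delta$ with $0<\omega<1/2$. Let $G_p$ put mass $p$ on $-\Delta$ and $1-p$ on $\Delta$.

The case $p=0$, $\omega=1/4$ is the family $\mathcal F_n$ of Anonymous (2026), with a box in place of the parameter ball. Changing $p$ only reflects coordinates. When $\omega n$ is an integer, all these instances therefore have the characteristic time $H=1/(2\omega\Delta^2)$ computed there, and all have $\binom n{\omega n}=e^{nh(\omega)+o(n)}$ binding directions. Here $h$ is the binary entropy in nats. Define
$$U(p)=h(p)+h(\omega)-h\big(p(1-\omega)+(1-p)\omega\big).$$

**Theorem 4.1 (Price of the union).** *For every $p\in[0,1]$ and $r\ge0$,*
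$$T(G_p,r)/H\ \ge\ r+U(p)-\log\big(1+e^{-(1-2\omega)r/\omega}\big).$$
*As $r\to\infty$,*
$$T(G_p,r)/H\ \le\ r+U(p)+2\omega\Delta(1+\Delta)+o(1).$$

The term $2\omega\Delta(1+\Delta)$ bounds the overshoot of a random walk. Thus, letting $n\to\infty$ with $L=rn$, then $r\to\infty$, and then $\Delta\to0$,
$$\tau^\star=H\big[\log(1/\delta)+nU(p)+o(n)\big].$$
The additive form resembles Burnashev's (1976) law for coding with feedback.

The cheapest alternatives flip a fraction $\omega$ of the signs, and $U(p)$ is the entropy of a true sign given its possibly flipped version. With balanced signs, $U(1/2)=h(\omega)$, so every procedure pays the full union over binding directions. For $\mathcal F_n$, $U(0)=0$, so the union is free up to overshoot. Neither the characteristic time nor the number of binding directions determines the finite-confidence cost.

### 4.2 What round robin costs

Call a procedure *balanced* if it samples in complete cycles through the contexts. Its stopping and decision rules are unrestricted. Let $\Phi$ be the standard normal distribution function and $c_\omega=\sqrt{2/\omega}\,\varphi(\Phi^{-1}(\omega))$.

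**Proposition 4.2 (Balanced sampling pays a square-root term).** *Let $n\to\infty$ and $L/n\to r>2$. At any $\boldsymbol\theta\in\{\pm\Delta\}^n$, every correct balanced procedure satisfies, with probability tending to one,*
$$\tau\ge nH\big[r-2+c_\omega\sqrt{r-2}\,\big].$$

Uniform allocation solves the characteristic-time problem here, so the headroom of Anonymous (2026) equals one. Nevertheless, for large $r$, sequential sampling within each context saves order $H\sqrt{nL}$ samples. Under round robin, the adversary flips the contexts whose evidence happens to be weakest. Stopping each context at a prescribed level of evidence removes that choice.

## 5 Conclusion

For policies over many separately parameterized contexts, a one-context game determines the instance-optimal cost of certification at every confidence level. It connects Bayes sequential design to the characteristic time, and for sign decisions it identifies the direction union with a conditional entropy. Correctness holds for every $n$, while optimality is asymptotic in $n$. Our compactness argument gives no rate for $e_n$. Explicit rates and parameters shared across all contexts remain open.

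## A Proofs

### A.1 Setting and auxiliary results

Constants $C$ depend only on the local model and $\epsilon$. Note that $\epsilon<D$ and that $R$ is Lipschitz in $\theta$. For each $v$, fix $\theta^v$ with $R(\theta^v,v)\ge\epsilon+\zeta$. A *$\rho$-net* is a finite $\rho$-dense subset of $\Theta$ containing every $\theta^v$.

A *sweep* applies each query once. After $m$ sweeps, let $\hat\theta_m$ be a point of $\Theta$ nearest to the least-squares estimate. Then $\|\hat\theta_m-\theta\|\le C\|\xi\|/\sqrt m$ for a standard Gaussian vector $\xi\in\mathbb R^d$.

For a procedure, $Z_i$ denotes the history of context $i$. The likelihood of a run depends on $\boldsymbol\theta$ only through $\prod_iW_{\theta_i}(Z_i)$. Hence a product prior has a product posterior, however the samples were chosen.

**Lemma A.1 (Basic facts).**

*(a) If a protocol has length $m$ and $\psi$ is a function of its run with $|\psi|\le M$, then $\theta\mapsto\mathbb E_\theta\psi$ is $CM\sqrt m$-Lipschitz.*

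*(b) There is a correct procedure with $\tau\le C(n+L)$.*

*(c) Every certificate satisfies $\mathbb E_Gs\le\lambda(\epsilon-\mathbb E_GR)$.*

*(d) If a protocol has $\mathbb E_GR\le\epsilon+\eta$ with $0<\eta\le\epsilon/4$, then another has $\mathbb E_GR<\epsilon$ at an additional expected cost of at most $C\eta$.*

*Proof.* Part (a) is Pinsker's inequality and (c) is Jensen's inequality.

For (b), make $m$ sweeps in each context and choose a decision optimal for $\hat\theta_m$. The average regret is at most $C\sqrt{\chi^2_{nd}/(nm)}$. Since $\chi^2_{nd}\le2nd+3L$ with probability at least $1-\delta$, it suffices to take $m=\lceil C(1+L/n)\rceil$.

For (d), a constant number of sweeps gives expected regret at most $\epsilon/2$. Use that protocol instead with probability $4\eta/\epsilon$. □

We always use (b) as the fallback in Proposition 3.2.

**Lemma A.2 (Audit).** *For all $\alpha,\beta>0$ there is $\kappa>0$ with the following property. Any certificate with $\mathbb E_GR\le\epsilon-\alpha$ can be modified, keeping its decision, so that $\mathbb E_Gs$ increases by at least $\kappa$ and $\mathbb E_G\ell$ by at most $\beta$.*

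*Proof.* Choose $m$ with $|\mathbb E_\theta R(\hat\theta_m,v)-R(\theta,v)|\le\alpha/4$ for all $\theta,v$. Let $q=\min\{1,\beta/(mK)\}$. After the protocol, with probability $q$, make $m$ fresh sweeps and set $A=R(\hat\theta_m,V)/q$. Otherwise set $A=0$. Define
$$\nu=2\alpha q^2/D^2,\qquad s'=s+\nu(\epsilon-\alpha/2-A),\qquad\lambda'=\lambda+\nu.$$
The exponent in (1) increases by $\nu(R-A-\alpha/2)$. Given the original run, $A\in[0,D/q]$ has mean within $\alpha/4$ of $R$. By Hoeffding's lemma, the extra factor has conditional mean at most
$$\exp\big(-\nu\alpha/4+\nu^2D^2/(8q^2)\big)=1.$$
Thus (1) persists, and the expected score increases by at least $\kappa=\nu\alpha/4$. □

Every protocol is a certificate with $s=\lambda=0$. Repeated audits of a protocol with regret at most $\epsilon/2$ show that $T$ is finite. Lemmas A.1(d) and A.2 give $T(G,0)\le B(G)$, and Lemma A.1(c) gives the reverse inequality. This proves **Theorem 3.5(a)**.

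For $\eta\in(0,1)$, define
$$f_{\lambda,\mu}=\lambda\epsilon-\log(\eta+g_{\lambda,\mu}).$$
This function is convex in $\mu$, and it is concave and $D$-Lipschitz in $\lambda$. Put $\mu^+=(\mu+\eta G)/(1+\eta)$. Since $g_{\lambda,G}\ge1$,
$$f_{\lambda,\mu}\ge\lambda\epsilon-\log g_{\lambda,\mu^+}-\eta. \tag{6}$$

**Lemma A.3 (Constructing a score).** *Fix $\eta,\Lambda,m$ and put $M=\Lambda D+\log(1/\eta)$. Let $\Theta_0$ be a $\rho$-net, with $\rho$ small enough in terms of $\eta,\Lambda,m$. For every $G$, every $\lambda\le\Lambda$, and every protocol of length at most $m$, some score satisfies (1), $|s|\le M+2$, and*
$$\mathbb E_Gs\ge\min_{\mu\text{ on }\Theta_0}\mathbb E_Gf_{\lambda,\mu}-2\eta.$$

*Proof.* Let $\mu^*$ attain the minimum, and write $g_{\lambda,\theta}$ for (3) at a point mass. All the $g_{\lambda,\theta}$ are integrable and $\eta>0$, so we may differentiate under the expectation. Optimality in the direction of $\theta\in\Theta_0$ gives
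$$\mathbb E_\theta\exp\big(f_{\lambda,\mu^*}+\lambda(R-\epsilon)\big)=\mathbb E_G\frac{g_{\lambda,\theta}}{\eta+g_{\lambda,\mu^*}}\le\mathbb E_G\frac{g_{\lambda,\mu^*}}{\eta+g_{\lambda,\mu^*}}\le1.$$
Replace $f_{\lambda,\mu^*}$ by $s_0=\max\{f_{\lambda,\mu^*},-M\}\in[-M,M]$. The left side increases by at most $e^{\Lambda D-M}=\eta$. By Lemma A.1(a), it is now Lipschitz in $\theta$, with a constant depending only on $\eta,\Lambda,m$. For small $\rho$ it is therefore at most $1+2\eta$ on all of $\Theta$. Take $s=s_0-2\eta$. □

**Proof of Proposition 3.3.** Integrating (1) against $\mu$ gives $\mathbb E_G[e^{s-\lambda\epsilon}g_{\lambda,\mu}]\le1$. Jensen's inequality yields $\mathbb E_Gs\le J_G$. Conversely, for each $\lambda$, Lemma A.3 and (6) give a score whose mean is at least the inner infimum in $J_G$ minus $3\eta$. Let $\eta\downarrow0$. □

**Lemma A.4 (Evidence required at stopping).** *Let $\epsilon_n=\epsilon+2D/\sqrt n$. Run a correct procedure with independent parameters $\theta_i\sim G_i$. Fix a law $\mu$ and $x>0$. Outside an event of probability $e^{-x}$, $\tau<\infty$ implies*
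$$Q:=\sup_{\lambda\ge0}\sum_i\Big[\lambda\epsilon_n-\log\frac{\int W_\theta(Z_i)e^{\lambda R(\theta,V_i)}\mu(d\theta)}{W_{G_i}(Z_i)}\Big]\ \ge\ L-x-\log2.$$

*Proof.* We first record a form of Cramér's lower bound. For independent $X_i\in[0,D]$,
$$\Pr\Big(\sum_iX_i>n\epsilon\Big)\ge\frac12\inf_{\lambda\ge0}e^{-\lambda n\epsilon_n}\prod_i\mathbb Ee^{\lambda X_i}. \tag{7}$$
Put $b=n\epsilon+D\sqrt n$. If $\sum_iX_i\le b$ almost surely, the infimum is zero. If the mean of the sum is at least $b$, Chebyshev's inequality bounds the probability below by $3/4$. Otherwise some exponential tilt $\lambda>0$ moves the mean to $b$. The tilted variance is at most $nD^2/4$, so the tilted probability of $(n\epsilon,n\epsilon_n)$ is at least $3/4$. Undoing the tilt proves (7).

Under the prior $\mu^{\otimes n}$, the probability of stopping with a wrong policy is at most $\delta$. Apply (7) to its product posterior. Then change measure using the likelihood ratio $\prod_iW_\mu(Z_i)/W_{G_i}(Z_i)$. This gives $\delta\ge\frac12\mathbb E[\mathbf 1\{\tau<\infty\}e^{-Q}]$, and Markov's inequality finishes the proof. □

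Write $P_G$ for the law of a run with i.i.d. parameters from $G$.

**Lemma A.5 (Reduction to one context).** *For $t,M,\eta>0$, there are $m$ and $c>0$ such that the following holds for every $G$, $n$, procedure, and finite family of functions $\psi_b(z,v)\in[-M,M]$. If*
$$P_G\Big(\tau\le nt,\ \sum_i\psi_b(Z_i,V_i)\ge0\ \ \forall b\Big)>e^{-cn},$$
*then some protocol of length at most $m$ has $\mathbb E_G\ell\le t+\eta$ and $\mathbb E_G\psi_b\ge-\eta$ for all $b$.*

*Proof.* Let $m=\lceil4Mt/\eta\rceil$, and let $|z|$ be the number of observations in $z$. Add $\psi_0(z,v)=t-|z|$ to the family. Suppose that no such protocol exists. The vectors $(\mathbb E_G\psi_b)_b$ obtained from protocols of length at most $m$ form a convex set, which misses the orthant $\{y:y_b\ge-\eta\ \forall b\}$. By separation, some convex combination $\psi$ of the $\psi_b$ has $\mathbb E_G\psi\le-\eta$ for all these protocols. On $|z|\le m$ we have $|\psi|\le M'=\max\{M,t,m\}$.

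Fix $v_0\in\mathcal V$. Let $\tilde Z_i$ be $Z_i$ truncated to $m$ observations. Put $\tilde V_i=V_i$ if $|Z_i|<m$, and $\tilde V_i=v_0$ otherwise. On the event in the statement, at most $nt/m$ contexts are altered, and truncation only increases $\psi_0$. Hence
$$\sum_i\psi(\tilde Z_i,\tilde V_i)\ge-n\eta/2. \tag{8}$$

Let $\kappa=\eta/(2M'^2)$. Define $u(z)=e^{\kappa\psi(z,v_0)}$ for $|z|=m$. For $|z|<m$, define recursively
$$u(z)=\max\Big\{\max_ve^{\kappa\psi(z,v)},\ \max_j\int u(z,j,y)\frac{W_G(z,j,y)}{W_G(z)}\,dy\Big\}.$$
Following the maximizing choices defines a protocol with $u(\varnothing)=\mathbb E_Ge^{\kappa\psi}$. Hoeffding's lemma gives $u(\varnothing)\le\exp(-\kappa\eta+\kappa^2M'^2/2)$.

The posterior is a product, so $\prod_iu(\tilde Z_i)$, evaluated along the run, is a nonnegative supermartingale. At stopping it dominates $\exp(\kappa\sum_i\psi(\tilde Z_i,\tilde V_i))$. The probability of stopping with (8) is therefore at most
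$$e^{\kappa n\eta/2}u(\varnothing)^n\le\exp\big(-n\eta^2/(8M'^2)\big).$$
Taking $c=\eta^2/(8M'^2)$ gives a contradiction. □

### A.2 The lower bound when $L=O(n)$

**Proposition A.6.** *Consider instances and correct procedures with $n\to\infty$, $G_{\boldsymbol\theta}\to G$, and $L/n\to r<\infty$. For $0<t<T(G,r)$,*
$$\bar P_{\boldsymbol\theta}(\tau\le nt)\le\delta+o(1).$$

*Proof.* Otherwise, along a subsequence, this probability is at least $\delta+\eta$ for every sufficiently small fixed $\eta\in(0,1)$. Choose constants in the following order. Put
$$C_0=\max_{j,\theta,\theta'}\langle a_j,\theta-\theta'\rangle^2,\qquad\Lambda=\frac{2(C_0t+2\log|\mathcal V|+5)}{\zeta},\qquad M=\Lambda D+\log\frac1\eta.$$
Note that $\Lambda$ does not depend on $\eta$. Take $m,c$ from Lemma A.5 for $(t,2M+D+6,\eta)$, and decrease $c$ so that $c\le\min\{\eta,\eta^2/D^2\}$. Next take a $\rho$-net $\Theta_0$, with $\rho$ small in terms of these constants. Finally let $n$ be large.

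Round $\boldsymbol\theta$ to $\tilde{\boldsymbol\theta}\in\Theta_0^n$, with empirical law $\tilde G$. In this proof, $f$ and $g$ are defined with reference law $\tilde G$.

*Step 1: passing to independent parameters.* The event that $\tau\le nt$ and the policy is correct has $\bar P_{\boldsymbol\theta}$-probability at least $\eta$. Consider the joint law of the permutation, the procedure's seed, and the first $\lfloor nt\rfloor$ rounds. Its relative entropy between $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$ is at most $C\rho^2nt$. By data processing, the same event has $\bar P_{\tilde{\boldsymbol\theta}}$-probability at least $\exp(-(C\rho^2nt+\log2)/\eta)$. On this event the average regret for the rounded parameters is at most $\epsilon+\eta$.

By the method of types, $n$ draws from $\tilde G$ have empirical law $\tilde G$ with probability at least $(n+1)^{-|\Theta_0|}$. Conditionally, they are a uniform arrangement of $\tilde{\boldsymbol\theta}$. For small $\rho$ and large $n$, therefore,
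$$P_{\tilde G}\Big(\tau\le nt,\ \sum_iR(\theta_i,V_i)\le n(\epsilon+\eta)\Big)\ge e^{-cn/2}. \tag{9}$$

*Step 2: a protocol with small regret.* Let $\bar R(z,v)$ be the posterior mean of $R(\theta,v)$. Apply Hoeffding's inequality to the product posterior. Within the event in (9), $\sum_i\bar R(Z_i,V_i)\le n(\epsilon+2\eta)$ fails with probability at most $e^{-2n\eta^2/D^2}$. Lemma A.5, applied to $\epsilon+2\eta-\bar R$, gives a protocol of length at most $m$ with
$$\mathbb E_{\tilde G}\ell\le t+\eta,\qquad\mathbb E_{\tilde G}R\le\epsilon+3\eta. \tag{10}$$

*Step 3: one price for all alternatives.* Choose a finite set $\mathcal M$ of laws on $\Theta_0$ such that every law $\mu$ on $\Theta_0$ satisfies $\mu\le e^\eta\mu'$ for some $\mu'\in\mathcal M$. For this pair,
$$f_{\lambda,\mu}\ge f_{\lambda,\mu'}-\eta. \tag{11}$$
Put $F(\lambda,\mu)=\sum_if_{\lambda,\mu}(Z_i,V_i)$. Apply Lemma A.4 with $x=\eta n$ to each $\mu^+$, $\mu\in\mathcal M$, and use (6) and (11). Outside probability $|\mathcal M|e^{-\eta n}$, stopping implies
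$$\inf_{\mu\text{ on }\Theta_0}\ \sup_{\lambda\ge0}\big[F(\lambda,\mu)+2\lambda D\sqrt n\big]\ge L-3\eta n-\log2.$$
The bracket is continuous, concave in $\lambda$, and convex in $\mu$, which ranges over a compact simplex. By Sion's minimax theorem, some $\lambda$ depending on the run satisfies
$$\min_\mu F(\lambda,\mu)+2\lambda D\sqrt n\ge L-4\eta n. \tag{12}$$

*Step 4: the price is bounded.* Let $\mu_0$ be the law of $\theta^v$ for uniform $v$. Then
$$f_{\lambda,\mu_0}(z,v)\le-\lambda\zeta+\log|\mathcal V|+\log\frac{W_{\tilde G}(z)}{W_{\theta^v}(z)}.$$
For fixed $\boldsymbol v\in\mathcal V^n$, the process $\prod_iW_{\tilde G}(Z_i)/W_{\theta^{v_i}}(Z_i)$ grows in conditional mean by a factor of at most $e^{C_0}$ per round. This follows from Jensen's inequality and the identity $\int\varphi(y-a)^2/\varphi(y-b)\,dy=e^{(a-b)^2}$.

By Markov's inequality and a union over $\boldsymbol v$, outside probability $e^{-n}$, all these products at time $\tau\wedge\lfloor nt\rfloor$ are at most $\exp(n(C_0t+\log|\mathcal V|+1))$. On $\{\tau\le nt\}$, inequality (12) then gives
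$$\lambda(\zeta-2D/\sqrt n)\le C_0t+2\log|\mathcal V|+5,$$
so $\lambda\le\Lambda$.

Round $\lambda$ to a grid of mesh $\eta/D$ in $[0,\Lambda]$, and use $2\Lambda D\sqrt n\le\eta n$. The sizes of the grid and of $\mathcal M$ do not depend on $n$. By (9), some deterministic $\lambda\le\Lambda$ satisfies
$$P_{\tilde G}\big(\tau\le nt,\ F(\lambda,\mu)\ge L-6\eta n\ \ \forall\mu\in\mathcal M\big)>e^{-cn}.$$

*Step 5: a certificate.* This event is nonempty and $f_{\lambda,\mu}\le M$, so $-6\le L/n-6\eta\le M$. Apply Lemma A.5 to the functions
$$\max\{f_{\lambda,\mu},-M\}-(L/n-6\eta),\qquad\mu\in\mathcal M.$$
We obtain a protocol of length at most $m$ with $\mathbb E_{\tilde G}\ell\le t+\eta$. For any protocol, $\mathbb E_{\tilde G}e^{-f_{\lambda,\mu}}\le2e^{\Lambda D}$. Since $y_+\le e^y$, truncation at $-M$ changes each mean by at most $2\eta$. Together with (11), this shows that $\mathbb E_{\tilde G}f_{\lambda,\mu}\ge L/n-10\eta$ for every $\mu$ on $\Theta_0$. Lemma A.3 gives a certificate with
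$$\lambda\le\Lambda,\qquad|s|\le M+2,\qquad\mathbb E_{\tilde G}\ell\le t+\eta,\qquad\mathbb E_{\tilde G}s\ge L/n-12\eta. \tag{13}$$

*Step 6: removing the slack.* The Wasserstein distance from $\tilde G$ to $G$ is at most $\rho+o(1)$. By Lemma A.1(a), replacing $\tilde G$ by $G$ changes each expectation in (10) and (13) by at most $\eta$.

If $r=0$, then (10) and Lemma A.1(d) give $T(G,0)=B(G)\le t+C\eta$. This is false for small $\eta$.

If $r>0$, the certificate has $\mathbb E_G\ell\le t+2\eta$ and $\mathbb E_Gs\ge r-14\eta\ge r/2$. Lemma A.1(c) gives $\mathbb E_GR\le\epsilon-r/(2\Lambda)$. Apply Lemma A.2 with $\alpha=r/(2\Lambda)$ and $\beta=(T(G,r)-t)/2$. Its gain $\kappa$ does not depend on $\eta$. For small $\eta$, the new certificate has $\mathbb E_Gs>r$ and $\mathbb E_G\ell<T(G,r)$, contradicting (2). □

### A.3 The regime $L/n\to\infty$

The function $\gamma$ in (5) is continuous and takes values in $[\epsilon-D,\epsilon]$. Taking $\theta'=\theta^v$ gives $\gamma\le C|w|$. If $v$ is optimal for $\theta$ and every $w_j$ is a large constant, then $\gamma\ge\epsilon/2$. Hence $1/C\le H(G)\le C$.

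**Proposition A.7.** *Consider instances and correct procedures with $n\to\infty$, $G_{\boldsymbol\theta}\to G$, and $L/n\to\infty$. For $0<t<H(G)$, $\Pr_{\boldsymbol\theta}(\tau\le tL)\to0$.*

*Proof.* Fix $\eta\in(0,1/2)$ with $t/(1-\eta)<H(G)$, and fix a $\rho$-net $\Theta_0$. Let $N_i\in\mathbb N^K$ be the query counts in context $i$. For each $\boldsymbol\theta'\in\Theta_0^n$, the process
$$\sum_i\Big[\log\frac{W_{\theta_i}(Z_i)}{W_{\theta'_i}(Z_i)}-I_{N_i}(\theta_i,\theta'_i)\Big]$$
is a martingale with conditionally Gaussian increments of bounded variance. By the maximal inequality and a union bound, with probability tending to one, all these martingales are $O(\sqrt{nL})=o(L)$ up to time $tL$.

Apply Lemma A.4 with $G_i$ the point mass at $\theta_i$, with $\mu$ uniform on $\Theta_0$, and with $x=n$. Bound each integral below by its largest term. Outside an event of vanishing probability, $\tau\le tL$ implies that for some $\lambda\ge0$,
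$$\sum_i\min_{\theta'\in\Theta_0}\big[I_{N_i}(\theta_i,\theta')+\lambda(\epsilon_n-R(\theta',V_i))\big]\ge(1-o(1))L.$$
Taking $\theta'=\theta^{V_i}$ shows that $\lambda n\le CL$. Replacing $\epsilon_n$ by $\epsilon$ and $\Theta_0$ by $\Theta$ therefore lowers the sum by at most $o(L)+C\rho L$. For small $\rho$, the new sum is at least $(1-\eta)L$. Taking $\theta'=\theta_i$ now shows that $\lambda n\epsilon\ge L/2$.

Put $w_i=N_i/\lambda$ and $x_n=L/(\lambda n)\in[1/C,2\epsilon]$. The empirical law of $(\theta_i,w_i,V_i)$ has $\mathbb E\gamma\ge(1-\eta)x_n$ and $\mathbb E|w|\le tx_n$. If the proposition failed, such laws would exist for infinitely many $n$. They are tight, so along a subsequence they converge weakly and $x_n\to x>0$. The limit has $\theta\sim G$, $\mathbb E\gamma\ge(1-\eta)x$, and $\mathbb E|w|\le tx$. Thus $H(G)\le t/(1-\eta)$, a contradiction. □

**Lemma A.8 (Certificates at large scale).** *For every $G$ and $\eta>0$, there are continuous functions $\bar w,\bar\gamma$ on $\Theta$ with $\mathbb E_G\bar\gamma>0$ and $\mathbb E_G\bar w/\mathbb E_G\bar\gamma<H(G)+\eta$, and certificates indexed by $u\ge1$, with the following properties. Their lengths and scores are $O(u)$ in absolute value, and uniformly in $\theta$,*
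$$\mathbb E_\theta\ell/u\to\bar w(\theta),\qquad\mathbb E_\theta s/u\to\bar\gamma(\theta)\qquad(u\to\infty).$$

*Proof.* Take a nearly optimal law in (5). Truncate and round $w$, so that $(w,v)$ takes finitely many values $(w_b,v_b)$. Approximate their conditional probabilities given $\theta$, in $L^1(G)$, by a continuous probability vector $(p_b(\theta))_b$. Set
$$\bar w(\theta)=\sum_bp_b(\theta)|w_b|,\qquad\bar\gamma(\theta)=\sum_bp_b(\theta)\gamma(\theta,w_b,v_b).$$

The protocol computes $\hat\theta$ from $\lceil\sqrt u\rceil$ sweeps and draws $b\sim p(\hat\theta)$. It then takes $N_j=\lfloor uw_{b,j}\rfloor+1$ fresh samples of query $j$, with mean $\bar Y_j$, and returns $v_b$. Put $\hat I(\theta')=\frac12\sum_jN_j(\bar Y_j-\langle a_j,\theta'\rangle)^2$. Set $\lambda=u$ and
$$s=\min\Big\{u\epsilon,\ \min_{\theta'\in\Theta}\big[(1-u^{-1})\hat I(\theta')+u(\epsilon-R(\theta',v_b))\big]\Big\}-\frac K2\log u.$$
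Under $\theta$, $2\hat I(\theta)\sim\chi^2_K$, so $\mathbb E_\theta e^{(1-1/u)\hat I(\theta)}=u^{K/2}$. Taking $\theta'=\theta$ in the minimum proves (1).

As $u\to\infty$, we have $\hat\theta\to\theta$ and $\sup_{\theta'}|\hat I(\theta')/u-I_{w_b}(\theta,\theta')|\to0$ in probability, uniformly in $\theta$. Since $\gamma\le\epsilon$, bounded convergence gives the two limits. □

### A.4 Proofs of Theorems 3.4 and 3.5

Let $\mathcal X=\mathcal P(\Theta)\times[0,\infty]$, where $\mathcal P(\Theta)$ is the set of laws on $\Theta$. Fix a metric for this compact space. Define $\Psi(G,r)=T(G,r)/(1+r)$ for finite $r$, and $\Psi(G,\infty)=H(G)$.

**Local lower bound.** Propositions A.6 and A.7 show that whenever $n\to\infty$ and $(G_{\boldsymbol\theta},L/n)\to x\in\mathcal X$,
$$\tau^\star(\boldsymbol\theta,\delta)\ge(n+L)\big[(1-\delta)\Psi(x)-o(1)\big]. \tag{14}$$
Proposition A.7 applies to every sequence of arrangements, and hence to their average.

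**Local upper bound.** For each $x=(G,r)$ and $\eta>0$, we construct an open neighborhood $O_x$ and a procedure that is correct for all $n,\delta$. It always uses $O(n+L)$ samples, and for large $n$,
$$\mathbb E_{\boldsymbol\theta}\tau\le(n+L)(\Psi(x)+\eta)\qquad\text{whenever }(G_{\boldsymbol\theta},L/n)\in O_x. \tag{15}$$

For $r<\infty$, apply Proposition 3.2 to a nearly optimal certificate in (2). Its mean score and mean cost are continuous in $G$. On a small neighborhood, the mean of $\sum_is_i$ therefore exceeds $L$ by a positive multiple of $n$. Its variance is $O(n)$, so the fallback is used with probability $O(1/n)$. This proves (15).

For $r=\infty$, apply Lemma A.8 with a small $\eta'>0$ and
$$u=\max\{1,(1+\eta')L/(n\mathbb E_G\bar\gamma)\}.$$
On a small neighborhood, the total score has mean at least $(1+\eta'/2)L$ and variance $O(L^2/n)$. The fallback again has probability $O(1/n)$. The certificates cost at most $(1+2\eta')(H(G)+\eta')L$ in expectation, which proves (15).

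**Continuity.** Every point of $\mathcal X$ is a limit of pairs $(G_{\boldsymbol\theta},L/n)$ with $n\to\infty$ and $\delta\to0$. Approaching $y\in O_x$ in this way and comparing (14) with (15) gives $\Psi(y)\le\Psi(x)+\eta$. So $\Psi$ is upper semicontinuous.

Now let $y_k\to x$. By (15) at $y_k$, there is an instance with $n\ge k$ and $\delta\le1/k$, whose pair is within $1/k$ of $y_k$, such that $\tau^\star\le(n+L)(\Psi(y_k)+1/k)$. These pairs converge to $x$, so (14) gives $\Psi(x)\le\liminf_k\Psi(y_k)$.

Thus $\Psi$ is continuous, and hence uniformly continuous. This proves the continuity statement and **Theorem 3.5(b)**. It also proves the uniform lower bound in (4), because any violating sequence would have a convergent subsequence contradicting (14).

**One procedure for all instances.** Fix $\eta$, and shrink each $O_x$ so that $\Psi$ varies by at most $\eta$ on it. Take a finite subcover and $\rho>0$ such that every ball of radius $\rho$ lies in one of its members.

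Draw $\lceil n^{1/3}\rceil$ contexts uniformly with replacement and make $\lceil n^{1/3}\rceil$ sweeps in each. Let $\hat G$ be the empirical law of the estimates. Since $\Theta$ is compact, the distance between $\hat G$ and $G_{\boldsymbol\theta}$ tends to zero in probability, uniformly in $\boldsymbol\theta$. Select a member of the cover containing the $\rho$-ball around $(\hat G,L/n)$, and run its procedure on fresh samples.

The result is correct whichever member is selected. Its expected cost is at most $(n+L)(\Psi(G_{\boldsymbol\theta},L/n)+2\eta+o(1))$, uniformly in $\boldsymbol\theta$ and $\delta$. Let $\eta$ decrease to zero sufficiently slowly with $n$.

Finally, with probability $\delta-\delta/n$, return an arbitrary policy without sampling. Otherwise run the preceding procedure at level $\delta/n$. The error probability is at most $\delta$. By uniform continuity, replacing $L$ by $L+\log n$ changes the cost bound by $o(n+L)$. This supplies the factor $1-\delta$ and proves **Theorem 3.4**. □

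**Theorem 3.5(c).** By compactness and continuity of $H$, it suffices to show that $H_\epsilon(\boldsymbol\theta)\to H(G)$ when $G_{\boldsymbol\theta}\to G$.

Draw $(w_i,v_i)$ independently from the kernel $p(\theta_i)$ in Lemma A.8. Every alternative $\boldsymbol\theta'$ for the policy $\boldsymbol v$ satisfies $\sum_iI_{w_i}(\theta_i,\theta'_i)\ge\sum_i\gamma(\theta_i,w_i,v_i)$. Normalizing the allocation and applying the law of large numbers gives $\limsup H_\epsilon(\boldsymbol\theta)\le H(G)$.

Conversely, take an optimal pair $(\boldsymbol v,q)$ for $\boldsymbol\theta$. Sample query $(i,j)$ exactly $\lfloor(1+\eta)H_\epsilon(\boldsymbol\theta)Lq_{ij}\rfloor+1$ times. Return $\boldsymbol v$ if the level-$\delta/2$ chi-square confidence ellipsoid excludes all its alternatives, and otherwise use the fallback. This procedure is correct. For fixed $n$ and $L\to\infty$, the squared radius of the ellipsoid is $2L+o(L)$, so at $\boldsymbol\theta$ it accepts with probability tending to one. Let $L$ grow sufficiently fast with $n$ and apply Proposition A.7. This gives $H(G)\le(1+\eta)\liminf H_\epsilon(\boldsymbol\theta)$ for every $\eta>0$. □

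### A.5 Proofs for Section 4

**Theorem 4.1: lower bound.** Take a certificate with $\mathbb E_{G_p}s>r$, and let $X$ be its run under $\theta\sim G_p$. Independently flip the sign of $\theta$ with probability $\omega$ to obtain $\theta'$. The conditional entropy of $\theta$ given $\theta'$ is $U(p)$.

Let $Q$ be the law of $(\theta',X)$. Let $Q^\circ$ have the same first marginal, but with the run generated under $\theta'$. The Donsker–Varadhan inequality and (1) give
$$\mathbb E_Q\big[s+\lambda(R(\theta',V)-\epsilon)\big]\le\mathrm{KL}(Q\|Q^\circ)=2\omega\Delta^2\,\mathbb E_{G_p}\ell-\mathrm I(\theta;X\mid\theta'),$$
where $\mathrm I$ is mutual information. The equality follows by inserting the likelihood under $\theta$ and using the divergence $2\Delta^2$ per observation between the two signs.

Let $q=\Pr(V\ne\operatorname{sign}\theta)$. Fano's inequality gives $\mathrm I(\theta;X\mid\theta')\ge U(p)-h(q)$. Also, $\mathbb E_QR(\theta',V)-\epsilon=\Delta(1-2\omega)q$, and Lemma A.1(c) gives $\lambda\Delta\ge r/\omega$. Therefore
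$$\mathbb E_{G_p}\ell/H\ge r+U(p)-\big[h(q)-q(1-2\omega)r/\omega\big].$$
The claim follows from $\max_q[h(q)-qy]=\log(1+e^{-y})$. □

**Theorem 4.1: upper bound.** Fix $\alpha_+,\alpha_-\in(0,1)$ and $\eta>0$, and put
$$c_+=\log\frac{\alpha_+}{1-\alpha_-},\qquad c_-=\log\frac{\alpha_-}{1-\alpha_+}.$$
Choose $\kappa\in(0,1/3)$ with $3\kappa|c_\pm|\le\eta/2$. Let $b$ be large and $\lambda=b/\Delta$.

Let $X_k$ be $2\Delta$ times the sum of the first $k$ observations. Stop with $V=+$ when $X_k\ge b+c_+$, and with $V=-$ when $X_k\le-b-c_-$. If neither occurs by time $(1+\kappa)b/(2\Delta^2)$, stop with an arbitrary decision. Call the run *regular* if it ends by crossing a threshold at a time at least $(1-\kappa)b/(2\Delta^2)$. Define
$$s=\begin{cases}\omega b+\log\alpha_V-\eta&\text{on regular runs},\\-b(1+S/\Delta)&\text{otherwise.}\end{cases}$$

We verify (1). For $0\le x\le S/\Delta$, let $q_\pm(x)=\Pr_{\pm x\Delta}(\text{regular},V=\pm)$. The likelihood ratio of $-x\Delta$ to $x\Delta$ is $e^{-xX_\ell}$. At $\theta=-x\Delta$, the left side of (1) is therefore at most
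$$e^{-b}+e^{-\eta}\big[\alpha_-q_-(x)+\alpha_+e^{-xc_+}q_+(x)\big].$$
Since $\alpha_-+\alpha_+e^{-c_+}=1$, the bracket is at most $e^{\eta/2}$ when $|x-1|\le3\kappa$.

For the other $x$, Kolmogorov's inequality keeps the walk within $o(b)$ of its mean with probability tending to one, uniformly in $x$. If $x<1-3\kappa$, it then fails to reach the threshold in time. If $x>1+3\kappa$, it stops too early to be regular. Thus $q_\pm(x)\to0$ uniformly over these $x$. The case $\theta=x\Delta$ is symmetric, so (1) holds for large $b$.

At $\theta=\pm\Delta$, the run is regular with $V=\pm$ except with probability $e^{-\Omega(b)}$. Hence
$$\mathbb E_{G_p}s=\omega b+(1-p)\log\alpha_++p\log\alpha_--\eta+o(1).$$
The cost is at most the one-sided passage time. The increments $\xi\sim N(2\Delta^2,4\Delta^2)$ are log-concave, so the expected overshoot is at most $\mathbb E[\xi\mid\xi>0]\le2\Delta(1+\Delta)$. Wald's identity gives $2\Delta^2\mathbb E_{\pm\Delta}\ell\le b+c_\pm+2\Delta(1+\Delta)$. Subtracting,
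$$\mathbb E_{G_p}\ell/H-\mathbb E_{G_p}s\le\mathcal E+2\omega\Delta(1+\Delta)+\eta+o(1),$$
where
$$\mathcal E=-(1-p)(1-\omega)\log\alpha_+-p\omega\log(1-\alpha_+)-p(1-\omega)\log\alpha_--(1-p)\omega\log(1-\alpha_-).$$
This is the logarithmic loss for predicting $\theta$ from $\theta'$ with probabilities $\alpha_\pm$. Its infimum over $\alpha_\pm\in(0,1)$ is $U(p)$. Choose $b$ so that $\mathbb E_{G_p}s=r+\eta+o(1)$ and let $r\to\infty$. Then let $\eta\downarrow0$ and optimize over $\alpha_\pm$. □

**Proposition 4.2.** After $N$ cycles, put $y=2\Delta^2N$. Stopping at this time means $\tau/(nH)=\omega y$. The log-likelihood ratios $X_i$ of $\theta_i$ against $-\theta_i$ are i.i.d. $N(y,2y)$.

At stopping, let $A$ index the $\lfloor\omega n\rfloor+1$ smallest $X_i$. Set $\theta_i'=-V_i\Delta$ on $A$ and $\theta'_i=\theta_i$ elsewhere. The returned policy is wrong at $\boldsymbol\theta'$. Correctness under the uniform prior on $\{\pm\Delta\}^n$ therefore gives
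$$\delta\ge2^{-n}\,\mathbb E_{\boldsymbol\theta}\Big[\mathbf 1\{\tau<\infty\}\exp\Big(-\sum_{i\in A}(X_i)_+\Big)\Big].$$
By Markov's inequality, outside an event of vanishing probability, stopping requires $\sum_{i\in A}(X_i)_+\ge L-n$.

For each fixed $N$, the law of large numbers and $\mathbb E(-X_i)_+\le\mathbb Ee^{-X_i}=1$ give
$$\frac1n\sum_{i\in A}(X_i)_+\ \to\ \int_0^\omega\big(y+\sqrt{2y}\,\Phi^{-1}(u)\big)_+du\ \le\ \omega y-c_\omega\sqrt{\omega y}+1.$$
The right side is strictly below $r-1$ whenever $\omega y<r-2+c_\omega\sqrt{r-2}$. Only finitely many $N$ satisfy this inequality, so the probability of stopping at any of them tends to zero. □
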